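# Stable Invariant Zeros from Signs: Sensor Placement for Generic State and Unknown Input Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sensor placements exclude all non-decaying zero-dynamics attacks on a continuous-time linear system whose nonzero entries have known signs and independent unknown magnitudes. We give a necessary and sufficient graph condition for the Rosenbrock matrix to have full column rank in the closed right half-plane for almost all magnitudes. The condition holds for any numbers of inputs and outputs and extends the Quirk–Ruppert theory of sign stability from poles to invariant zeros. It can be checked in polynomial time when the number $q$ of inputs is fixed, and in randomized polynomial time for arbitrary $q$ when every state has a self-loop. In both cases we approximate the cheapest dedicated sensor placement within a factor $2+\ln n$, where $n$ is the state dimension. The leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For sign-stable networks with a self-loop at every state, every inclusion-minimal placement has between $q$ and $2q$ sensors.

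## I. Introduction

A system is state and input observable if a zero output forces both the state and the unknown input to vanish. For structured systems, the generic version of this property (GSIO) can be read from the Dulmage–Mendelsohn (DM) decomposition of the Rosenbrock matrix $R(s)$: a matching condition must hold, and no square diagonal block may contain $s$ [2]. Cheng, Zhang, Al and Xia [1] determined which sensors remove a given block and proved that minimizing the number of dedicated sensors is NP-hard. Their main motivation is the prevention of zero-dynamics attacks.

An attack along a stable zero, however, dies out. This suggests a question: *which blocks containing $s$ actually have to be removed?* If only the zero pattern is known, all of them do, because replacing $A$ by $-A$ reflects the zeros through the origin. In many applications one also knows whether each interaction is positive or negative. We answer the question in that setting.

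The corresponding problem for poles is sign stability. It was solved by Quirk and Ruppert [4] and by Jeffries, Klee and van den Driessche [5], and Yamada [6] treated its generic version. Sign controllability and stabilizability are surveyed in [7]. For descriptor pencils, [8] gives some necessary conditions and some sufficient conditions. For networks with nonnegative couplings, [9] gives sufficient graph conditions for the presence or absence of unstable zeros, and [10] places sensors against real unstable zeros of cone-invariant systems. We know of no exact sign criterion for invariant zeros. Our contributions are as follows.

- We characterize the signed systems that are state and input detectable for almost all magnitudes (Theorem 2). A block containing $s$ may remain exactly when its alternating cycles preserve the sign of a determinant term and change its degree by at most two, and one of them changes the degree by one.
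- We test this condition in polynomial time for fixed $q$ (Theorem 5), and in randomized polynomial time when all states have self-loops (Theorem 6).
- In these two cases we give a $(2+\ln n)$-approximation for minimum-cost placement (Theorem 7), with a matching conditional lower bound (Theorem 3).
- For sign-stable networks with all self-loops, we show that minimal placements use at most $2q$ sensors (Theorem 4). GSIO can require $n-1$ sensors in this class, even for $q=1$.

We do not determine the complexity of the test when $q$ is unbounded and some self-loops are absent.

Section II formulates the problem, and Section III collects preliminaries. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Problem formulation

Consider the system

$$\dot x(t)=\tilde Ax(t)+\tilde Bu(t),\qquad y(t)=\tilde Cx(t),\tag{1}$$

with state $x\in\mathbb R^n$, unknown input $u\in\mathbb R^q$, output $y\in\mathbb R^m$, and Rosenbrock matrix

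$$R(s)=\begin{pmatrix}\tilde A-sI&\tilde B\\ \tilde C&0\end{pmatrix}.$$

A *signed system* $(A,B,C)$ has entries in $\{0,+,-\}$. A realization assigns a positive magnitude to each nonzero entry, independently of the others. "Almost all" refers to Lebesgue measure on these magnitudes.

**Definition 1.** System (1) is *state and input detectable* (SID) if $\operatorname{rank}R(s)=n+q$ whenever $\operatorname{Re}s\ge0$. A signed system is *generically SID* (GSID) if almost all of its realizations are SID.

The rank condition says that every smooth trajectory with $y\equiv0$ has $x(t)\to0$ and $u(t)\to0$. When $\tilde B$ has full column rank, it is the strong detectability of Hautus [3]. For $m=q$ it is the minimum phase property.

For a set $S$ of states, let $C_S$ consist of one dedicated sensor for each state in $S$. Each state has a cost $c(x)\in[0,\infty]$, where infinite cost marks an inaccessible state.

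**Problem $\mathcal P$.** Given $(A,B)$ and $c$,

$$\min_S\ \sum_{x\in S}c(x)\qquad\text{s.t. }(A,B,C_S)\text{ is GSID}.$$

We call $S$ *feasible* if it satisfies the constraint. Supersets of feasible sets are feasible. Sensors need not be dedicated except in statements about $\mathcal P$.

## III. Preliminaries

The digraph $\mathcal G$ of $(A,B,C)$ has the states, inputs and outputs as vertices, and one signed edge for each nonzero entry. The sign of a path is the product of its edge signs.

The bipartite multigraph $\mathcal B$ has the columns of $R(s)$ as left vertices $x_j^l,u_j$, and the rows as right vertices $x_i^r,y_i$. Each nonzero entry of $A,B,C$ gives an edge with the sign of that entry. Each state also gives an *$s$-edge* $x_i^lx_i^r$ of negative sign. Unlike [1], we keep a self-loop and its $s$-edge as two parallel edges. Put $d(e)=1$ for $s$-edges and $d(e)=0$ otherwise. The *degree* $d(M)$ of an edge set $M$ is its number of $s$-edges.

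Suppose $\mathcal B$ has a left-perfect matching, that is, one covering all left vertices. Direct all edges from left to right and add the reverses of the matching edges. The vertices that can reach an unmatched right vertex induce $\mathcal B_\infty$. The strong components of the rest induce $\mathcal B_1,\dots,\mathcal B_k$, which we call the *components*. Let $\mathcal R_i$ be the set of states $x$ for which $x^l$ is reachable from $\mathcal B_i$.

**Lemma 1** ([11, Sec. 2.2]; for item 4, [1, Theorem 1]).

1. The decomposition does not depend on the matching. Every left-perfect matching contains a perfect matching of each component.
2. After renumbering and permuting, $R(s)$ is block upper triangular. Its diagonal blocks are the square matrices $R_1(s),\dots,R_k(s)$ of the components, followed by $R_\infty(s)$.
3. Each component is connected, and each of its edges lies in one of its perfect matchings. In $\mathcal B_\infty$, every nonempty set $J$ of left vertices has at least $|J|+1$ neighbors.
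4. If dedicated sensors are added on a set $S'$, the remaining components are exactly the $\mathcal B_i$ with $\mathcal R_i\cap S'=\emptyset$.

Give every edge, including each $s$-edge, its own magnitude $w_e>0$. Dividing rows by the magnitudes of their $s$-edges restores the original form without changing ranks. Statements for all $w$, almost all $w$, or an open set of $w$ therefore transfer to realizations.

The determinant of a component $H$ with $\nu$ left vertices is

$$p_H(s;w)=\sum_M\operatorname{sgn}(M)\,w^M s^{d(M)},\qquad w^M=\prod_{e\in M}w_e .$$

Here $M$ runs over the perfect matchings, and $\operatorname{sgn}(M)$ includes both the permutation sign and the edge signs. If $M\cup M'$ has $\lambda$ connected components, then

$$\operatorname{sgn}(M)\operatorname{sgn}(M')=(-1)^{\nu-\lambda}\prod_{e\in M}\operatorname{sgn}e\prod_{e\in M'}\operatorname{sgn}e.\tag{2}$$

**Lemma 2** (Frobenius; see [12, Ch. 9]). The determinant of a fully indecomposable matrix whose nonzero entries are independent indeterminates is irreducible.

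By item 3 of Lemma 1, the block of $H$ is fully indecomposable. Parallel edges amount to a linear change of variables, so $p_H(1;w)$ is irreducible.

**Definition 2.** A cycle of $H$ is *central* if it equals $M\triangle M'$ for two perfect matchings $M,M'$. Its two *classes* are $M\setminus M'$ and $M'\setminus M$. Its *sign* is $\operatorname{sgn}(M)\operatorname{sgn}(M')$, and its *gap* is $|d(M)-d(M')|$. We call $H$ *coherent* if all central cycles are positive, and write $\kappa(H)$ for the largest gap.

Two parallel edges count as a cycle. By (2), the sign of a central cycle of length $2r$ is $(-1)^{r-1}$ times the product of its edge signs. Any two perfect matchings differ by disjoint central cycles. Hence $H$ is coherent exactly when all its perfect matchings have the same sign.

**Example 1.** Let $\dot x_1=-d_1x_1+b_1u$, $\dot x_2=ax_1-d_2x_2+b_2u$ and $y=x_2$, with $b_i,d_i>0$. The system has the zero $-d_1-ab_1/b_2$, so it is not GSIO. For $a>0$ every realization is SID. For $a<0$, the SID realizations and the others both have positive measure.

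## IV. Main results

### A. Conditions for GSID

We first show that cancellation among all perfect matchings can be excluded by examining one cycle at a time. The induction follows the scheme of Heilmann and Lieb [13] and Barvinok [14], which compares sums over subgraphs that differ in few vertices. Nonvanishing for prescribed phases is also the subject of ray-nonsingularity [15].

**Lemma 3.** Let $H$ be a bipartite multigraph with a perfect matching. Let $w_e>0$ and $\theta_e\in\mathbb R$, and put $\theta(M)=\sum_{e\in M}\theta_e$. Suppose $|\theta(M)-\theta(M')|<\pi$ whenever two perfect matchings differ in a single cycle. Then $\sum_Mw^M\exp(\mathrm i\theta(M))\ne0$.

**Proof:** Call a vertex set *admissible* if both it and its complement induce subgraphs with perfect matchings. For admissible $V$ and $t\in[0,1]$, let $\Psi_t(V)$ be the sum of $w^M\exp(\mathrm it\theta(M))$ over the perfect matchings of $V$. Thus $\Psi_t(\emptyset)=1$. Let $E(V,v)$ be the set of edges at $v$ that lie in a perfect matching of $V$. Write $V-e$ for $V$ without the ends of $e$.

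We prove three claims by induction on $|V|$.

(i) $\Psi_t(V)\neq0$ for all $t$. It therefore has a unique continuous argument $\varphi_t(V)$ with $\varphi_0(V)=0$.

(ii) For each $v\in V$, $\varphi_t(V)$ lies between the least and the greatest of the numbers
$$\psi_t(V,e)=t\theta_e+\varphi_t(V-e),\qquad e\in E(V,v).$$

(iii) Let $V'$ be admissible, with $|V'|=|V|$ and $|V\setminus V'|\le1$. For each $t$ there are perfect matchings $M$ of $V$ and $M'$ of $V'$ with
$$\varphi_t(V)-\varphi_t(V')\le t\big(\theta(M)-\theta(M')\big).$$
Moreover, $M\triangle M'$ is empty if $V=V'$, and is otherwise a path joining the two vertices of $V\triangle V'$.

The empty set is trivial. For (i) and (ii), expand at $v$:
$$\Psi_t(V)=\sum_{e\in E(V,v)}w_e\,|\Psi_t(V-e)|\exp(\mathrm i\psi_t(V,e)).$$
For distinct $e,e'\in E(V,v)$, apply (iii) to the admissible sets $V-e$ and $V-e'$. The resulting matchings $M+e$ and $M'+e'$ differ in a single cycle. Both extend to $H$ by the same matching of the complement of $V$. Hence
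$$\psi_t(V,e)-\psi_t(V,e')\le t\big(\theta(M+e)-\theta(M'+e')\big)<\pi .$$
So the numbers $\psi_t(V,e)$ span an interval of length less than $\pi$. The sum is therefore nonzero and has exactly one argument in that interval. This argument is continuous in $t$ and vanishes at $t=0$, so it equals $\varphi_t(V)$.

Having proved (i) and (ii) for all sets of this size, we prove (iii). The case $V=V'$ is trivial, so let $V\setminus V'=\{v\}$ and $V'\setminus V=\{v'\}$. By (ii), choose $e=va$ and $e'=v'a'$ with
$$\varphi_t(V)\le\psi_t(V,e),\qquad \varphi_t(V')\ge\psi_t(V',e').$$
Apply (iii) to $V-e=(V\cap V')\setminus\{a\}$ and $V'-e'=(V\cap V')\setminus\{a'\}$. Adding $e$ and $e'$ to the resulting matchings gives the required path and inequality.

The lemma is (i) for the whole vertex set and $t=1$. $\square$

This determines the largest sector around the positive axis that the zeros of a component never enter.

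**Theorem 1.** Let $H$ be a component whose perfect matchings do not all have the same degree, and let $\kappa=\kappa(H)$.

1. If $H$ is not coherent, then $p_H$ has a positive real root for a nonempty open set of $w$.
2. If $H$ is coherent, then for every $w$ it has no root $s\ne0$ with $|\arg s|<\pi/\kappa$. Every neighborhood of $\exp(\mathrm i\pi/\kappa)$ contains a root for a nonempty open set of $w$.

**Proof:** 1) Take a negative central cycle $M\triangle M'$ and an edge $e\in M\setminus M'$. Write
$$f=p_H(1;w)=f_0+w_ef_1,\qquad g=p_H(2;w)=g_0+w_eg_1,$$
where $f_0,f_1,g_0,g_1$ do not involve $w_e$. When $w$ is the indicator vector of $M\cup M'$, we have $f_0f_1=-1$. Thus $f_0f_1<0$ on a nonempty open set of positive values of the other variables.

Suppose $f_0g_1=f_1g_0$ identically. Since $f$ is irreducible, $f_0$ and $f_1$ are coprime, so $f_1$ divides $g_1$. These two polynomials have the same total degree. Hence $g$ is a constant multiple of $f$, and all perfect matchings have the same degree, a contradiction.

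We can therefore fix positive values of the other variables with $f_0f_1<0$ and $f_0g_1\neq f_1g_0$. At $w_e=-f_0/f_1>0$, the polynomial $f$ changes sign while $g\ne0$. So $fg<0$ on a nonempty open set, and there $p_H$ has a root in $(1,2)$.

2) All terms of $p_H$ have the same sign. For the first assertion, apply Lemma 3 with magnitudes $w_e|s|^{d(e)}$ and phases $d(e)\arg s$. For the second, take a central cycle $M\triangle M'$ of gap $\kappa$. At the indicator vector of $M\cup M'$, the polynomial is $\pm s^a(1+s^\kappa)$ for some $a$. By Rouché's theorem, it has a root near $\exp(\mathrm i\pi/\kappa)$ for all nearby $w$. $\square$

**Definition 3.** A component is *harmless* if it has no $s$-edge, or if it satisfies all of the following:

- (a) every central cycle is positive;
- (b) every central cycle has gap at most two;
- (c) some central cycle has gap one.

Otherwise it is *harmful*.

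**Theorem 2.** A signed system $(A,B,C)$ is GSID if and only if

1. $\mathcal B$ has a left-perfect matching without $s$-edges, and
2. every component of $\mathcal B$ is harmless.

**Proof:** If condition 1 fails, $R(0)$ is always column rank deficient. Assume that it holds. Then $R(0)$ has full column rank almost everywhere.

We first dispose of $R_\infty$. Let $\mathcal B_\infty$ have $\eta$ edges, and fix a nonempty set $J$ of its columns. Consider the complex triples $(w,s,v)$ with $s\ne0$ and $R_\infty(s;w)v=0$, where $v$ has support exactly $J$ and first nonzero entry $1$. The pairs $(s,v)$ form a variety of dimension $|J|$. For each pair, at least $|J|+1$ rows impose nontrivial linear equations on disjoint sets of the variables $w_e$. The triples thus have dimension at most $\eta-1$, and their $w$-coordinates lie in a proper algebraic set. Hence, for almost all real $w$, $R_\infty(s)$ has full column rank at every $s\neq0$.

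By triangularity, it remains to prove the following statement:

(∗) $H$ is harmless if and only if, for almost all $w$, $p_H$ has no root with $\operatorname{Re}s\ge0$.

This is clear if $H$ has no $s$-edge. Otherwise, by Lemma 1, $H$ has perfect matchings of degree zero and of positive degree, so Theorem 1 applies.

If (a) or (b) fails, Theorem 1 gives a root with positive real part on an open set. If (a) and (b) hold but (c) fails, all degrees are even. Then $p_H$ is a nonconstant even polynomial in $s$ and always has a root with $\operatorname{Re}s\ge0$.

Suppose (a)–(c) hold. Theorem 1 excludes roots with positive real part. Over $\mathbb R[s,s^{-1}]$, the invertible substitution $w_e\mapsto s^{d(e)}w_e$ takes $p_H(1;w)$ to $p_H(s;w)$. Since $s$ does not divide $p_H(s;w)$, this polynomial is irreducible in $\mathbb R[s,w]$, and so is $p_H(-s;w)$. The two are not proportional, because they have terms of degree zero and of odd degree in $s$. Their resultant in $s$ is therefore a nonzero polynomial in $w$. An imaginary root is common to both, so it occurs only on a null set. $\square$

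**Remark 1.** With no inputs or outputs, the components correspond to the strong components of $\mathcal G$. Conditions (a) and (b) become the Quirk–Ruppert conditions: no positive self-loop, no positive 2-cycle and no longer cycle. Condition (c) asks for a self-loop in each strong component. This is the case of generic sign stability [4], [6].

**Corollary 1.** Suppose every state has a self-loop. A component $H$ with $s$-edges is harmless if and only if it is coherent and no central cycle has three $s$-edges in one class. In that case $p_H$ is Hurwitz for every $w$.

**Proof:** An $s$-edge and its self-loop form a central cycle of gap one. A gap of at least three requires three $s$-edges in one class. Conversely, given three such edges, replacing the $s$-edges of the other class by self-loops gives a gap of at least three.

For the last assertion, we may assume $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$. Merge each $s$-edge $e$ with its self-loop $e'$ into one edge of value $w_es+w_{e'}$, whose phase lies in $[0,\pi/2)$. Each class of a central cycle contains at most two merged edges, so Lemma 3 applies. $\square$

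For feedforward networks, the criterion can be read directly in $\mathcal G$. A *fork* is a pair of distinct subpaths of input–output paths that have the same first vertex, the same last vertex and no other common vertex.

**Corollary 2.** Let $q=m=1$. Suppose all states have negative self-loops and $\mathcal G$ has no other directed cycle. The system is GSID if and only if an input–output path exists and, in every fork, the two branches have the same sign and at most two interior vertices each.

**Proof:** A perfect matching of $\mathcal B$ consists of an input–output path $P$ and, at each state off $P$, the self-loop or the $s$-edge. Expanding $\det R(s)=\det(\tilde A-sI)\,\tilde C(sI-\tilde A)^{-1}\tilde B$ shows that its sign is $(-1)^n$ times the sign of $P$.

Two paths visit their common vertices in the same order. Hence every central cycle, other than a pair of parallel edges, comes from a fork, and every fork gives such cycles. Each class consists of one branch and of diagonal edges at the interior vertices of the other. Since a fork has an interior vertex, its component has an $s$-edge. Now apply Theorem 2 and Corollary 1. $\square$

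### B. Complexity Analysis

By Theorem 2 and Lemma 1, once condition 1 holds, further sensors need only meet the sets $\mathcal R_i$ of the harmful components. As in [1], this covering step is hard.

**Theorem 3.** Problem $\mathcal P$ is NP-hard. For every $\varepsilon>0$, it has no polynomial-time $(1-\varepsilon)\ln n$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Both statements hold with $q=1$, unit costs and a self-loop at every state.

**Proof:** Minimum dominating set on $p$-vertex graphs is NP-hard and, under the same hypothesis, has no $(1-\varepsilon)\ln p$-approximation [16]. For each vertex $v$ of such a graph, create states $v^+$ and $v^-$ with a positive and a negative self-loop, respectively. Add a positive edge $v^+\to z^-$ whenever $z=v$ or $z$ is adjacent to $v$. The input drives one further state $x_0$, which has a negative self-loop. Thus $n=2p+1$.

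Condition 1 forces a sensor at $x_0$. With this sensor, each other state forms its own component. The harmful ones are those of the states $v^+$. The set $\mathcal R_i$ of $v^+$ consists of $v^+$ and its out-neighbors, and a sensor at $v^+$ can be moved to $v^-$. The optimum is therefore $1+\gamma$, where $\gamma$ is the domination number.

Instances with $\gamma\le4/\varepsilon$ can be solved by enumeration. For the others and large $p$, we have $(1-\varepsilon)(1+\gamma)\ln n\le(1-\varepsilon/2)\gamma\ln p$. $\square$

**Remark 2.** Verifying a placement is also nontrivial. Let $Q$ be a fully indecomposable $q\times q$ sign pattern with $Q_{11}\ne0$. Take states $t_j$ driven by dedicated inputs, measured states $v_i$, and edges $t_j\to v_i$ of sign $Q_{ij}$. Add a path $t_1\to z\to v_1$ of sign $Q_{11}$, and negative self-loops everywhere.

The only component with an $s$-edge has determinant $\pm[(s+a)\det\tilde Q+b\operatorname{cof}_{11}\tilde Q]$, where $a>0$ and $b$ has sign $Q_{11}$. By Corollary 1, the system is GSID exactly when $Q$ is sign-nonsingular. Recognizing such patterns is equivalent to Pólya's permanent problem, whose polynomial-time solution is due to [17], [18].

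### C. Upper and Lower Bounds

**Assumption 1.** All states have negative self-loops, all 2-cycles of $\mathcal G$ are negative, and there is no longer directed cycle.

These are exactly the patterns with nonzero diagonal for which every realization of $A$ is Hurwitz [4]. The assumption is inherited by principal submatrices.

**Theorem 4.** Under Assumption 1, every inclusion-minimal feasible set $S$ satisfies $q\le|S|\le2q$. Both bounds are attained by minimum placements.

**Proof:** Full column rank requires $|S|\ge q$.

Starting from each input, follow the edges of a matching given by condition 1. This yields $q$ disjoint input–output paths. Let $S_0\subseteq S$ consist of their last states. The path edges and the self-loops of the other states form a perfect matching for $(A,B,C_{S_0})$. Consider the components of this system. A component without a path edge is a principal block of $\tilde A-sI$, so it is harmless by (∗).

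If two consecutive edges of a path meet at $x$, the $s$-edge of $x$ leads from the component of the later edge to that of the earlier one. The sets $\mathcal R_i$ thus increase along each path. For each path that meets a harmful component, take the first such component $\mathcal B_i$. Feasibility of $S$ provides a state in $S\cap\mathcal R_i$, and a sensor there also removes all later components on that path. Adding these at most $q$ states to $S_0$ gives a feasible subset of $S$. Hence $|S|\le2q$.

The lower bound is attained by $q$ uncoupled states with one input each. For the upper bound, take $q$ copies of
$$A=\begin{pmatrix}-&+&0\\-&-&-\\0&+&-\end{pmatrix},\qquad B=\begin{pmatrix}+\\+\\+\end{pmatrix}.$$
The transfer function to any single state is positive for large real $s$. Every row of $-\tilde A^{-1}$ has a negative entry, namely in positions $(1,3)$, $(2,1)$ and $(3,1)$. The transfer function is therefore negative at $s=0$ when the corresponding entry of $\tilde B$ is large. This gives a positive zero on an open set, so each copy needs two sensors. $\square$

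For comparison, take $u\to x_1$ and $x_1\to x_j$ for $j=2,\dots,n$, with negative self-loops. GSIO requires sensors at all $n-1$ leaves. By Corollary 2, any one sensor achieves GSID.

### D. Two Polynomially Testable Cases

The polynomial case of [1] assumes a single input and self-loops at all states. We show that either a fixed number of inputs or self-loops at all states suffices for testing GSID. Condition 1 and the DM decomposition are matching computations, so it remains to classify a component $H=\mathcal B_i$ with $s$-edges.

#### 1) A fixed number of inputs

At most $q$ left vertices of $H$ have no $s$-edge in $H$. To see this, suppose $\mathcal B_1,\dots,\mathcal B_{i-1}$ contain $q'$ inputs. Together they have equally many left and right vertices, and they contain $x^r$ whenever they contain $x^l$. So they contain at most $q'$ vertices $x^r$ without the corresponding $x^l$. Every state with $x^l\in H$ and $x^r\notin H$ gives such a vertex. In addition, $H$ has at most $q-q'$ inputs.

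Choose a perfect matching $M$ of $H$ of maximum degree. By assignment duality, there are integer vertex potentials $\rho$ such that the *slack* $\sigma(e)=\rho(a)+\rho(b)-d(e)$ of each edge $e=ab$ is nonnegative, and is zero on $M$.

Form a digraph $\mathcal K$ with vertex set $M$. Each edge $e$ from the left end of $\mu\in M$ to the right end of $\mu'\ne\mu$ becomes an arc $\mu\to\mu'$. This digraph is strongly connected. Each of its directed cycles gives a central cycle whose gap is its total slack. Define the *level* $\ell(\mu)$ as the potential of the left end of $\mu$. Along an arc,

$$\ell(\mu')-\ell(\mu)=d(\mu')-d(e)-\sigma(e).\tag{3}$$

**Lemma 4.** Suppose $\kappa(H)\le2$. For every vertex set $W$ of $\mathcal K$ there is a set $Z$ with $|Z|\le4q+1$ such that no strong component of $\mathcal K-Z$ contains more than half of $W$.

**Proof:** *Levels.* Call $\mu\in M$ *blue* if it is an $s$-edge, and *red* otherwise. The $s$-edges are disjoint and $M$ has maximum degree, so each $s$-edge outside $M$ is an arc between red vertices. By (3), it lowers the level. These arcs partition the red vertices into paths, each ending at a vertex whose left end has no $s$-edge in $H$. Thus every level has at most $q$ red vertices.

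Let $Z_j$ consist of the red vertices of levels $j-1,j,j+1$. An arc or cycle *crosses $j$* if it has vertices of level at most $j$ and of level greater than $j$. We claim that every directed cycle of $\mathcal K-Z_j$ that is all blue or crosses $j$ has length two.

By (3), the length of a blue cycle equals its total slack, which is at most two. On any other cycle, let $a,b$ be consecutive red vertices, possibly equal. Equation (3) gives
$$\ell(b)\ge\ell(a)-3,\qquad \ell(a)-1\le\ell(v)\le\ell(b)+2$$
for each blue $v$ between them. So either all red vertices of the cycle have level at most $j-2$, or all have level at least $j+2$. In neither case does the cycle cross $j$. This proves the claim.

In a strongly connected subgraph, call an arc $xy$ a *bridge* if all directed cycles through arcs between $x$ and $y$ have length two. Deleting these arcs leaves two sides, one containing $x$ and one containing $y$, with no arc between them. Indeed, every remaining arc still lies on a directed cycle, so the weak components are strongly connected. If $x$ and $y$ were in the same one, $xy$ would lie on a longer cycle.

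*Anchors.* Suppose the lemma fails. Call a set *heavy* if it contains more than half of $W$. Any two heavy sets meet. For $|Z|\le4q+1$, let $\beta(Z)$ be the heavy strong component of $\mathcal K-Z$. For $|Z|\le4q$ and $v\in\beta(Z)$, let $\gamma(Z,v)$ be the weak component of $\beta(Z)-v$ containing $\beta(Z+v)$. Call $a\in\beta(Z)$ an *anchor* of $Z$ if $a\in\gamma(Z,v)$ for all other $v\in\beta(Z)$.

A vertex $a$ minimizing $|\gamma(Z,a)|$ is an anchor. Otherwise some $\gamma(Z,v)+v$ would be connected, heavy and avoid $a$, and so would lie in $\gamma(Z,a)$, contradicting minimality. An anchor of $Z$ is also an anchor of every subset of $Z$.

If an anchor lies on one side of a bridge of $\beta(Z)$, that side is heavy: take $v$ to be the opposite end of the bridge. Consequently, no bridge separates two anchors of $Z$. Also, the arcs at an anchor $a$ are not all bridges, since a bridge between $a$ and $\gamma(Z,a)$ would have two heavy sides.

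*Contradiction.* For each integer $j$, choose an anchor $a_j$ of $Z_{j-1}\cup Z_j$, a set of at most $4q$ vertices. If $\ell(a_j)=j$, every remaining directed cycle through $a_j$ is blue or crosses $j-1$ or $j$. All arcs at $a_j$ would then be bridges. Hence $\ell(a_j)\ne j$.

Both $a_j$ and $a_{j+1}$ are anchors of $Z_j$. A simple path between them in $\beta(Z_j)$ cannot use an arc crossing $j$, because that arc would be a bridge separating them. Therefore $\ell(a_j)>j$ implies $\ell(a_{j+1})>j$, and then $\ell(a_{j+1})>j+1$. The inequality $\ell(a_j)>j$ holds for sufficiently negative $j$, so it holds for all $j$. This is impossible. $\square$

We now use the separator recursion of directed tree-width [19], followed by dynamic programming of the kind used for perfect matching width [20].

**Theorem 5.** Whether a component is harmless can be decided in time $n^{O(q+1)}$. In particular, GSID can be decided in polynomial time for fixed $q$.

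**Proof:** Put $\tau=4q+2$. We recursively split pairs $(K,W)$, where $K$ is a strong component of $\mathcal K-W$ and $|W|\le2\tau$. The first pair is $(M,\emptyset)$.

If $|K|>1$, find $Z$ as in Lemma 4 by enumeration. If none exists, $H$ is harmful. Otherwise add a vertex of $K$ to $Z$, so that $|Z|\le\tau$. Let $K_1,\dots,K_t$ be the strong components of $K-Z$ in topological order. Each $K_j$ lies in a strong component $L$ of $\mathcal K-Z$. It is itself a strong component of $\mathcal K-W_j$, where $W_j=Z\cup(W\cap L)$ has at most $2\tau$ vertices. Recurse on $(K_j,W_j)$.

Assemble $K$ by adding $K_1,\dots,K_t$ and then the vertices of $K\cap Z$, one part at a time. Altogether this gives a binary tree of subsets of $M$ whose leaves are singletons.

Let $F$ be a union formed while assembling $K$. By the topological order, every directed walk that leaves $F$ and returns meets $W\cup Z$, counting its ends. In a family of disjoint directed cycles, each vertex belongs to at most two such excursions. The family thus has at most $4|W\cup Z|\le12\tau$ arcs between $F$ and its complement. The arcs given by any perfect matching form such a family. So every perfect matching has at most $12\tau$ edges leaving $V(F)$, the set of ends of the edges in $F$.

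At a node $F$, consider pairs $(N,N')$ of sets of edges meeting $V(F)$, each covering every vertex of $V(F)$ exactly once. Require the bound $12\tau$ at $F$ and its descendants, and at most one cycle of $N\triangle N'$ inside $V(F)$. Store only the following record of a pair:

- the edges of $N$ and of $N'$ that leave $V(F)$;
- the pairing of the leaving edges of $N\triangle N'$ by its paths through $V(F)$;
- the number of cycles inside $V(F)$;
- for the edges inside $V(F)$, the value $d(N)-d(N')$, the parity of $|N\setminus N'|$, and the product of the signs on $N\triangle N'$.

There are $n^{O(q+1)}$ records. Those of a node are computed from pairs of records of its children that agree on the edges between the two parts. At the root, the records with exactly one cycle list the gaps and signs of all central cycles. This decides (a)–(c). $\square$

Under Assumption 1, Theorems 4 and 5 solve $\mathcal P$ exactly in time $n^{O(q+1)}$: test every set of at most $2q$ states.

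#### 2) A self-loop at every state

By Corollary 1, we must detect three edges in one class of a central cycle. The related problem of two disjoint alternating paths is solved in [21]. We superpose two matchings, as in the double-dimer model [22], and work modulo a power of two, following Björklund and Husfeldt [23]. Coherence lets a determinant cancel the unwanted terms that permanents leave behind.

Let $H$ be coherent, and let $e_i=a_ib_i$, $i=1,2,3$, be disjoint edges with right ends $a_i$. Negate rows so that these edges are positive. Let $H'$ be $H$ without these three edges.

For $\{i,j,h\}=\{1,2,3\}$, let $N$ range over the perfect matchings of $H'-\{a_i,b_j\}$, and $N'$ over those of $H'-\{a_j,b_i,a_h,b_h\}$. Define
$$T_{ij}=\sum_{N,N'}w^Nw^{N'},$$
$$\hat T_{ij}=\sum_{N,N'}\operatorname{sgn}(N+a_ib_j)\operatorname{sgn}(N'+a_jb_i+a_hb_h)\,w^Nw^{N'},$$
where the added edges are positive. Thus $T_{ij}$ is a product of two permanents, and $\hat T_{ij}$ is a product of two cofactors. Put
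$$\Phi=(T_{12}-T_{21})+(T_{23}-T_{32})+(T_{31}-T_{13})-(\hat T_{12}-\hat T_{21}).$$

**Lemma 5.** All coefficients of $\Phi$ are divisible by $4$. Moreover, $\Phi\not\equiv0\pmod 8$ if and only if some central cycle has $e_1,e_2,e_3$ in one class.

**Proof:** A monomial determines the multiset $\omega=N+N'$. It consists of three paths pairing the six ends of the $e_i$, some doubled edges, and some number $z$ of cycles. The edges of each path alternate between $N$ and $N'$. By parity, $\omega$ occurs in $T_{ij}$ exactly when each path joins
$$\{a_j,b_j,a_h\}\quad\text{to}\quad\{a_i,b_i,b_h\}.\tag{4}$$
Its coefficient is then $2^z$. By (2), its sign in $\hat T_{12}$ or $\hat T_{21}$ depends only on $\omega+a_1b_2+a_2b_1+a_3b_3$.

Suppose a path joins the two ends of some $e_i$. Then (4) is unaffected by interchanging the two subscripts of any $T$. Each of the four differences in $\Phi$ cancels at $\omega$.

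Otherwise the paths and $e_1,e_2,e_3$ form one cycle, which is central. Traverse it in the cyclic order $e_1,e_2,e_3$. Put $\epsilon_h=1$ if $e_h$ is traversed from $b_h$ to $a_h$, and $\epsilon_h=-1$ otherwise. Two of the edges are in the same class exactly when their values of $\epsilon$ agree. By (4), the first three differences have coefficients $2^z\epsilon_3$, $2^z\epsilon_1$ and $2^z\epsilon_2$.

The multiset $\omega+e_1+e_2+e_3$ is a union of two perfect matchings of $H$, whose signs have product $1$ by coherence. Replacing $e_1,e_2$ by $a_1b_2,a_2b_1$ splits the cycle in two if $\epsilon_1=\epsilon_2$, and leaves one cycle otherwise. By (2), the sign of $\omega$ in $\hat T_{12}$ or $\hat T_{21}$ is $-\epsilon_1\epsilon_2$. Its coefficient in $\Phi$ is therefore
$$2^z(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_1\epsilon_2\epsilon_3).$$
This is $\pm2^{z+2}$ if the three values agree, and zero otherwise.

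Finally, any central cycle with $e_1,e_2,e_3$ in one class gives such an $\omega$ with $z=0$: double a perfect matching of the remaining vertices. $\square$

**Theorem 6.** If every state has a self-loop, all components can be classified, and GSID decided, in randomized polynomial time for arbitrary $q$. The error probability is at most $2^{-n}$.

**Proof:** A component is coherent exactly when its self-loops are negative and the pattern of $R_i(0)$ is sign-nonsingular. This is decidable in polynomial time [17], [18]. For a coherent component, apply Lemma 5 to every triple of $s$-edges.

To test $\Phi/4$ modulo $2$, replace each $w_e$ by an independent uniformly random polynomial in one variable $t$, with coefficients in $\{0,1\}$ and degree less than $L$. By the Schwartz–Zippel lemma over $\mathbb F_2[t]$, a nonzero $\Phi/4$ becomes zero with probability at most $2\nu/2^L$.

The resulting determinants are computable in polynomial time. So are the permanents modulo $8$. Indeed, a permanent is the hafnian of a bipartite adjacency matrix, and hafnians of univariate polynomial matrices modulo a fixed power of two are computable in time polynomial in size and degree [24, Theorem 2.1].

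Under condition 1, the components have at most $n+q\le2n$ left vertices in total. Taking $L=2n+2$ gives the stated error bound. $\square$

### E. Two-stage Algorithm for $\mathcal P$

We use the two-stage scheme of [1], with costs, and cover only the harmful components.

**Algorithm 1.**

1. Attach a sensor to every accessible state. Give its edge the cost of that state, and give all other edges cost zero. Find a cheapest left-perfect matching without $s$-edges, and let $S_1$ be the states whose sensors it uses.
2. Classify the components of $(A,B,C_{S_1})$. By weighted greedy set cover, choose a set $S_2$ of accessible states meeting $\mathcal R_i$ for every harmful $\mathcal B_i$.
3. Return $S_1\cup S_2$. If either stage is impossible, report that no placement of finite cost exists.

**Theorem 7.** If $\mathcal P$ has a finite optimum, Algorithm 1 returns a feasible set of cost at most $2+\ln n$ times the optimum. It runs in polynomial time for fixed $q$. When all states have self-loops, it runs in randomized polynomial time for arbitrary $q$, with error probability at most $2^{-n}$.

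**Proof:** The output is feasible by Lemma 1 and Theorem 2. An optimal set $S^*$ satisfies condition 1, so $c(S_1)\le c(S^*)$. Since $S_1\cup S^*$ is feasible, $S^*$ meets every set $\mathcal R_i$ of the second stage. There are at most $n$ such sets, because each harmful component contains an $s$-edge. The greedy bound [25] gives $c(S_2)\le(1+\ln n)\,c(S^*)$. The running times follow from Theorems 5 and 6. $\square$

## V. Illustrative examples

### A. Two Parallel Branches

Let one input feed two chains of $p$ states, both of which feed one further, measured state. Let all couplings be positive and all self-loops negative. By Corollary 2, the system is GSID for $p\le2$ but not for $p\ge3$.

For $p=3$, take decay rate $1$ on one chain and $20$ on the other. Suitable gains give the numerator
$$64(s+1)^3+(s+20)^3=65s^3+252s^2+1392s+8064 .$$
Since $252\cdot1392<65\cdot8064$, two zeros have positive real part. This stable positive system thus admits a growing oscillatory attack. One more sensor anywhere on either chain removes the harmful component.

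### B. Damping Can Destroy Detectability

Let $u$ drive $x_1$, let $y=x_n$, and take all edges $x_i\to x_{i+1}$ and $x_i\to x_{i+2}$ with positive signs. The two branches of any fork visit the intermediate states alternately, so their numbers of interior vertices differ by at most one.

Without self-loops, this difference is the gap of the corresponding central cycle. All central cycles are positive, and the Hamiltonian path supplies condition 1. By Theorem 1, all $\lfloor(n-1)/2\rfloor$ zeros are real and negative for every choice of magnitudes.

Now add a negative self-loop at every state. For $n\ge7$, the fork from $x_1$ to $x_7$ has a branch through $x_2,x_4,x_6$. By Corollary 2, the damped system is not GSID, although its poles are now stable.

## VI. Conclusion

This paper determines which DM components of a signed system must be removed to exclude non-decaying zero-dynamics attacks for almost all magnitudes. The answer depends only on the signs and gaps of central cycles, and it contains generic sign stability as the case without inputs and outputs. The criterion is efficiently testable for a fixed number of inputs and, with randomization, for networks with all self-loops. In these cases it gives a logarithmic approximation for sensor placement. Two questions remain open: whether the test is polynomial without either restriction, and what replaces it when magnitudes are dependent, as in diffusively coupled networks.
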